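# Finite Sample Identifiability of More Constant Modulus Sources Than Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when a noise-free mixture of $d$ continuous-phase constant modulus sources, received by $p<d$ sensors, can be identified from finitely many samples. For a given mixing matrix with nonzero columns, this is possible with probability 1 if and only if every nonempty set of $k$ columns has rank greater than $k/2$, and then $d^2+d+1$ samples suffice. Thus $p$ sensors can blindly separate $2p-1$ sources, but not $2p$. For generic mixing matrices we find the exact sample size: $N$ samples give identifiability with probability 1 if and only if $(2p-d)(N-d)>d(d-1)$. The corresponding non-strict inequality characterizes local identifiability for every mixing matrix in which any $p$ columns are independent.

**Index Terms**—Blind source separation, constant modulus signals, finite sample analysis, identifiability, underdetermined mixtures.

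## I. INTRODUCTION

The constant modulus (CM) property allows sources to be separated exactly from a short noise-free record. Using the linearization of [2], Leshem, Petrochilos, and van der Veen [1] proved that $d(d-1)+1$ samples identify $d$ continuous-phase CM sources with probability 1. Further uniqueness conditions are given in [3] and [4], and the latter relates local identifiability to the Cramér–Rao bound. The argument of [1] starts by inverting the mixing matrix, so it needs at least as many sensors as sources. Yet a CM source supplies one real number per sample, while a sensor records two. This raises a question: how many CM sources can $p$ sensors identify from a finite record, and how long must the record be?

Several neighboring problems have been studied. For calibrated arrays, whose response is a known function of direction, signal constraints permit more sources than sensors, and the number $2p-1$ already occurs there [5], [6]. Recovery of the phases with a known mixing matrix is treated in [7]. Independent non-Gaussian sources determine the column directions of an underdetermined mixture [8], but that result uses the full distribution of the data. We know of no earlier finite sample uniqueness theorem for continuous-phase CM sources and an unknown, unstructured matrix with $d>p$.

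This correspondence answers the question. Theorem 4 characterizes the mixing matrices for which some finite record suffices. Theorem 9 shows that, for $p<d<2p$ and a generic mixing matrix, the least number of samples giving identifiability with probability 1 is

$$N_0=d+1+\left\lfloor \frac{d(d-1)}{2p-d}\right\rfloor . \tag{1}$$

Both the matrix and the source signals are then determined, although no beamformer can separate the sources.

The proofs draw on ideas from other areas. The dimension count in Theorem 4 is of a standard kind [9]. The rank condition in that theorem also appears in the dimension formula for amoebas of linear spaces [10]. Our rank computation uses degenerations in the spirit of [11]. The passage from local to global uniqueness follows the weak defectivity method of [12], and the finiteness statement it needs here is Lemma 8.

Section II sets up the problem. Section III shows when a mixed torus determines the mixing matrix, and Section IV passes to finitely many samples. Section V treats persistence of excitation and local identifiability. Section VI proves (1) and draws a consequence for large phase-shift keying (PSK) alphabets. Examples follow in Section VII, and the rank computation is in the Appendix.

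## II. THE UNDERDETERMINED IDENTIFICATION PROBLEM

Let $\mathbb T$ be the unit circle. An array of $p$ sensors records

$$x(n)=As(n),\qquad s(n)\in\mathbb T^d,\qquad n=1,\dots,N,$$

or $X=AS$ in matrix form. The number $d$ is known. The matrix $A=[a_1,\dots,a_d]\in\mathbb C^{p\times d}$ is unknown, and its columns are assumed nonzero. Put

$$\mathcal P=\mathbb C^{p\times d}\times\mathbb T^{d\times N},\qquad \Phi(A,S)=AS .$$

Let $\mathbb G$ be the compact group of products of a permutation matrix and a unitary diagonal matrix. The pairs $(A,S)$ and $(AG,G^{-1}S)$, $G\in\mathbb G$, are *equivalent*. We call $(A,S)$ *identifiable* if every $(B,Z)\in\mathcal P$ with $BZ=AS$ is equivalent to it. No rank condition is placed on $B$. We call it *locally identifiable* if this holds for $(B,Z)$ in a neighborhood of $(A,S)$.

"Almost every" (a.e.) refers to Lebesgue measure. A statement about a.e. $S$ therefore holds with probability 1 whenever the phases have a joint density.

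For $J\subseteq\{1,\dots,d\}$, let $A_J$ consist of the columns indexed by $J$, and let $r(J)$ be its complex rank. We call $A$ *admissible* if

$$|J|\le 2r(J)-1\qquad\text{for all nonempty } J. \tag{2}$$

It has *full spark* if any $p$ columns are independent. A full spark matrix with $p<d<2p$ is admissible.

A nonzero real-analytic function on a connected manifold is nonzero almost everywhere. We also use these standard facts about semialgebraic sets [13], [14].

- **(S1)** A semialgebraic subset of $\mathbb T^d$, $\mathbb T^{d\times N}$, or $\mathcal P$ has measure zero exactly when it has lower dimension. It then lies in the zero set of a polynomial that does not vanish identically on that manifold.
- **(S2)** If a semialgebraic condition has a solution for each parameter in a set of positive measure, a solution can be chosen as a $C^1$ function on a nonempty open set of parameters.
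- **(S3)** Projections do not increase dimension. A set with fibers of dimension at most $f$ over a base of dimension at most $b$ has dimension at most $b+f$.

## III. IDENTIFIABILITY FROM THE MIXED TORUS

For $s\in\mathbb T^d$, the differential of $s\mapsto As$ has image

$$T_s=\operatorname{span}_{\mathbb R}\{ia_1s_1,\dots,ia_ds_d\}.$$

We call $s$ *regular* if $\dim T_s=d$. The orthogonal complement of $T_s$ for the inner product $\operatorname{Re}(w^Hx)$ is

$$T_s^\perp=\{w\in\mathbb C^p:\ w^Ha_js_j\in\mathbb R\ \text{ for all } j\}.$$

We need Rado's theorem in the following form.

**Theorem 1 [15]:** Subspaces $V_1,\dots,V_k$ of a finite-dimensional real vector space contain linearly independent vectors $v_j\in V_j$ if and only if $\dim\sum_{j\in I}V_j\ge|I|$ for every $I$.

**Lemma 2:**

a) If $|I|\le2r(I)$ for all $I\subseteq J$, then the vectors $ia_js_j$, $j\in J$, are independent over $\mathbb R$ for a.e. $s$.

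b) If $A$ is admissible, then a.e. $s$ is regular and admits $w\in T_s^\perp$ with $w^Ha_j\neq0$ for all $j$.

*Proof:* For a), apply Theorem 1 to the real planes $\mathbb Ca_j$. After positive scaling, the independent vectors have the form $ia_js_j$. Some minor is thus nonzero at one $s$, and hence at a.e. $s$.

For b), fix $k$ and list the plane $\mathbb Ca_k$ twice. By (2), Theorem 1 still applies. Hence $ia_1s_1,\dots,ia_ds_d,a_ks_k$ are independent for a.e. $s$, and $w\mapsto w^Ha_k$ does not vanish identically on $T_s^\perp$. Finitely many proper subspaces cannot cover $T_s^\perp$. ∎

The next lemma extends [1, Lemma 1] to matrices with no left inverse.

**Lemma 3:** Let $A$ be admissible.

a) If $B\in\mathbb C^{p\times d}$ and $As\in B\mathbb T^d$ for all $s$ in a set of positive measure, then $B\in A\mathbb G$.

b) For a.e. $s$, the only $z\in\mathbb T^d$ with $Az=As$ is $z=s$.

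*Proof:* In a), (S2) gives a $C^1$ map $z(s)$ with $Bz(s)=As$ on an open set $O$, which we may take to consist of regular points. Differentiating shows that $T_s$ lies in the real span of the $d$ vectors $ib_kz_k(s)$. The two spaces are therefore equal. In particular, all $b_k$ are nonzero, and $w^Hb_kz_k(s)$ is real for $w\in T_s^\perp$.

Choose $s^0\in O$ and $w^0\in T_{s^0}^\perp$ as in Lemma 2b). For $w$ near $w^0$, define

$$s_j(w)=\epsilon_j\,\overline{w^Ha_j}\,/\,|w^Ha_j|,$$

with signs $\epsilon_j$ such that $s(w^0)=s^0$. Then $s(w)\in O$ and $w\in T_{s(w)}^\perp$. Restrict $w$ to an open ball on which no $w^Hb_k$ vanishes. There $w^Hb_kz_k(s(w))=\epsilon_k'|w^Hb_k|$ with constant signs $\epsilon'_k$. Multiplying $As=Bz$ by $w^H$ gives

$$\sum_j\epsilon_j|w^Ha_j|=\sum_k\epsilon_k'|w^Hb_k|. \tag{3}$$

Functions $|w^Ha|$ belonging to pairwise nonparallel vectors $a$ are linearly independent on any ball. Indeed, a relation among them extends by analyticity to the connected complement of the complex hyperplanes $a^\perp$, and then by continuity to $\mathbb C^p$. At a point on exactly one hyperplane, exactly one of the functions is not differentiable, so its coefficient is zero.

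By (2), the $a_j$ are pairwise nonparallel. Hence (3) forces each $a_j$ to be parallel to some $b_k$, and this matching is a bijection. If $b_k=\gamma a_j$, comparing coefficients gives $\epsilon_j=\epsilon_k'|\gamma|$. Thus $|\gamma|=1$, which proves a). Moreover $\epsilon_j=\epsilon'_k$, so

$$\gamma z_k(s(w))=s_j(w). \tag{4}$$

If b) failed, we could run this argument with $B=A$ and with $z(s)\neq s$ throughout $O$. The matching is then $k=j$ with $\gamma=1$, and (4) is a contradiction. ∎

## IV. WHEN FINITELY MANY SAMPLES SUFFICE

**Theorem 4:** Let $A\in\mathbb C^{p\times d}$ have nonzero columns.

a) If $A$ is not admissible, then for every $N$ and a.e. $S$, the pair $(A,S)$ is not locally identifiable.

b) If $A$ is admissible and $N>d(2\lfloor d/2\rfloor+1)$, then $(A,S)$ is identifiable for a.e. $S$.

*Proof:* a) Let $J$ be a minimal set violating (2). It has at least two elements, and removing one gives $|J|-1\le2r(J)-1$. So $|J|=2r(J)$, and Lemma 2a) applies to $J$. For a.e. $S$, the map $s_J\mapsto A_Js_J$ is therefore a local diffeomorphism into the column space of $A_J$ at each of the $N$ samples. For small $\varepsilon>0$ we can solve

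$$(1+\varepsilon)A_Jz_J(n)=A_Js_J(n)$$

with $z_J(n)$ near $s_J(n)$. Leaving the other sources unchanged gives a nearby factorization. Its mixing matrix has a larger Frobenius norm, so it is not equivalent to $(A,S)$.

b) Suppose first that $N>d(2p-1)$. The columns of a competing matrix $B$ can be rotated to make its first row real, which leaves $d(2p-1)$ real parameters. For each $B\notin A\mathbb G$, Lemma 3a) and (S1) show that

$$\{S:\ As(n)\in B\mathbb T^d\text{ for all }n\}$$

has dimension at most $N(d-1)$. By (S3), the union of these sets has dimension at most $d(2p-1)+N(d-1)<Nd$. So for a.e. $S$, every factorization has $B=AG$ with $G\in\mathbb G$. Lemma 3b) then gives $GZ=S$.

Now put $q=\lfloor d/2\rfloor+1$. A generic $Q\in\mathbb C^{q\times p}$ satisfies $\operatorname{rank}QA_J=\min(q,r(J))$ for all $J$. Since $d\le2q-1$, the matrix $QA$ is admissible. For $N>d(2q-1)$ and a.e. $S$, the pair $(QA,S)$ is therefore identifiable, and $S$ has rank $d$. If $BZ=AS$, multiplying by $Q$ gives $Z=G^{-1}S$ for some $G\in\mathbb G$, and hence $B=AG$. ∎

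No matrix with $d\ge2p$ is admissible. Thus $2p-1$ is the largest number of sources that $p$ sensors can identify with probability 1 from a finite record.

## V. PERSISTENCE OF EXCITATION AND LOCAL IDENTIFIABILITY

Assume $p<d<2p$, and put

$$c=2p-d,\qquad m=d(2p-1).$$

Here $c$ is the codimension of the mixed torus, and $m$ counts the real parameters of $A$ up to column phases. Note that

$$cN-m=(2p-d)(N-d)-d(d-1). \tag{5}$$

The differential $d\Phi$ sends a perturbation $D$ of $A$ and phase perturbations $\theta_j(n)$ to the vectors

$$Ds(n)+i\sum_j\theta_j(n)a_js_j(n),\qquad n=1,\dots,N. \tag{6}$$

Suppose all samples are regular. Setting (6) to zero and eliminating the phases leaves

$$\operatorname{Re}\big(w^HDs(n)\big)=0,\qquad w\in T_{s(n)}^\perp,\quad n=1,\dots,N.$$

A choice of bases turns this into a real $cN\times2pd$ system with matrix $\Psi$, and

$$\operatorname{rank}d\Phi=dN+\operatorname{rank}\Psi. \tag{7}$$

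At every point of $\mathcal P$, the phase rotations in $\mathbb G$ supply $d$ independent null vectors of $d\Phi$. Hence $\operatorname{rank}d\Phi\le dN+m$ everywhere, and $\operatorname{rank}\Psi\le m$. By analogy with [1], the samples are *persistently exciting for $A$* when $\operatorname{rank}\Psi=m$. The next lemma says that this happens as early as the size of $\Psi$ allows.

**Lemma 5:** Let $p<d<2p$, let $A$ have full spark, and let $s(1)$ be any regular sample. For a.e. $s(2),\dots,s(N)$, all samples are regular and $\operatorname{rank}\Psi=\min(cN,m)$.

The proof is in the Appendix.

**Theorem 6:** Let $p<d<2p$ and let $A$ have full spark. For a.e. $S$, the pair $(A,S)$ is locally identifiable if and only if

$$(2p-d)(N-d)\ge d(d-1).$$

*Proof:* Use Lemma 5, (5), and (7). If $cN\ge m$, the kernel of $d\Phi$ consists of the $d$ phase directions. On the submanifold of pairs $(B,Z)$ with $z(1)=s(1)$, the map $\Phi$ is then an immersion at $(A,S)$, and so is locally injective. Small phase rotations bring any nearby factorization into this submanifold.

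If $cN<m$, then $d\Phi$ has rank $2pN$ and is surjective. Near $(A,S)$, the factorizations of $X$ form a manifold of dimension $2pd-cN>d$, while an equivalence class has dimension $d$. ∎

## VI. THE EXACT NUMBER OF SAMPLES

### A. Two Lemmas on Normal Vectors

It remains to exclude distant factorizations. In this subsection, $p<d<2p$ and $cN>m$. By Lemma 5, $d\Phi$ has its maximal rank $\rho=dN+m<2pN$ almost everywhere.

Call $W=[w_1,\dots,w_N]\in\mathbb C^{p\times N}$ *normal at $(A,S)$* if it is orthogonal to the image of $d\Phi$. By (6), this means

$$WS^H=0,\qquad w_n^Ha_js_j(n)\in\mathbb R\quad\text{for all }j,n. \tag{8}$$

Call $W$ *uniform* if it has rank $r\ge1$ and any $r$ of its columns are independent over $\mathbb C$.

**Lemma 7:** Let $W(A,S,Y)$ be the orthogonal projection of $Y\in\mathbb C^{p\times N}$ onto the normal space at $(A,S)$. For a.e. $(A,S,Y)$, this matrix is uniform and $w_n^Ha_j\ne0$ for all $j,n$.

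*Proof:* Choose $\rho$ columns of the real matrix of (6) that are independent almost everywhere. The projection formula shows that $W$ agrees almost everywhere with a rational function of the real and imaginary parts of $A,S,Y$. Each minor of $W$, and each $w_n^Ha_j$, is therefore either zero almost everywhere or nonzero almost everywhere.

In particular, each set of columns of $W$ has an almost everywhere constant rank. Permuting the columns of $S$ and $Y$ permutes those of $W$, so this rank depends only on the size of the set. Also $W\ne0$ almost everywhere, since $\rho<2pN$. Hence $W$ is uniform.

Permuting the sources leaves $W$ unchanged. So if one $w_n^Ha_j$ vanished almost everywhere, all would. This would give $W=0$, because a.e. $A$ has rank $p$. ∎

**Lemma 8:** Let $W$ be uniform. Up to a common phase, there are only finitely many $z\in\mathbb T^N$ such that $W\bar z=0$ and, for some $b$ with $W^Hb\neq0$, all the numbers $w_n^Hb\,z_n$ are real.

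*Proof:* Let $\mathcal V$ be the set of $z\in(\mathbb C\setminus\{0\})^N$ with $z_1=1$ such that

$$\sum_n\bar w_nz_n=0,\qquad\sum_nw_nz_n^{-1}=0,\qquad x_n'=x_nz_n^2\ \text{ for all }n, \tag{9}$$

for some nonzero $x\in\operatorname{range}W^H$ and some $x'\in\operatorname{range}W^T$. Each $z$ in the lemma belongs to $\mathcal V$ once $(b,z)$ is replaced by $(bz_1,z/z_1)$: take $x=W^Hb$ and $x'=\bar x$.

By Chevalley's theorem, $\mathcal V$ is a constructible subset of $\mathbb C^N$. An infinite constructible set is unbounded, so it suffices to bound $\mathcal V$.

Let $r=\operatorname{rank}W$, and use the maximum norm. Uniformity gives a constant $C=C(W)$ with two properties.

1. A nonzero null vector $y$ of $W$ or $\bar W$ has at least $r+1$ entries of modulus at least $\|y\|/C$. This holds because any $r$ entries are fixed linear functions of the others.
2. A vector $x$ in the range of $W^H$ or $W^T$ has at most $r-1$ entries of modulus less than $\|x\|/C$. This holds because any $r$ entries determine $x$ linearly.

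For $z\in\mathcal V$, put $M=\max|z_n|$ and $\mu=\min|z_n|$. By these properties, some $n$ has both $|z_n|\ge M/C$ and $|x_n|\ge\|x\|/C$. Then (9) gives

$$\|x'\|\ge C^{-3}M^2\|x\|.$$

The same reasoning for $(z_n^{-1})$ and $x'$ gives $\|x\|\ge C^{-3}\mu^{-2}\|x'\|$. Hence $M/\mu\le C^3$. Since $\mu\le|z_1|=1$, we get $M\le C^3$. ∎

### B. The Continuous-Phase Case

**Theorem 9:** Let $d>p$ and $\Delta=(2p-d)(N-d)-d(d-1)$.

a) If $\Delta>0$, a.e. $(A,S)$ is identifiable.

b) If $\Delta=0$, a.e. $(A,S)$ is locally identifiable, but the non-identifiable pairs contain a nonempty open set.

c) If $\Delta<0$, a.e. $(A,S)$ fails to be locally identifiable.

*Proof:* If $d\ge2p$, then $\Delta<0$ and Theorem 4a) applies. So let $d<2p$. Part c) and the local statement in b) follow from Theorem 6.

a) Suppose the non-identifiable pairs have positive measure. By (S2), on some open $O\subset\mathcal P$ there is a $C^1$ map $h(A,S)=(B,Z)$ such that $BZ=AS$ and the two pairs are inequivalent. We may assume that $\operatorname{rank}d\Phi=\rho$ on $O$ and, after rotating phases, that $z(1)=s(1)$.

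Since $\Phi\circ h=\Phi$, the image of $d\Phi$ at $(A,S)$ lies in its image at $(B,Z)$. The latter has dimension at most $\rho$, so the two pairs have the same normal space.

A null vector of $dh$ is a null vector of $d\Phi$, and hence a phase direction. It also fixes $s(1)$, so it is zero. Thus $h$ is a local diffeomorphism, and preimages of null sets are null.

We can therefore choose $(A,S)\in O$ and $Y$ so that the conclusion of Lemma 7 holds at both pairs. Their common normal vector $W$ is uniform, and

$$w_n^Ha_j\neq0,\qquad w_n^Hb_k\ne0\qquad\text{for all }j,k,n. \tag{10}$$

We also require, as holds almost everywhere, that $S$ have rank $d$ and that no sequence $(s_j(n)/s_l(n))^2$ with $j\neq l$ be constant in $n$.

Now vary the source amplitudes. For real $\tau$ in a small ball about $(1,\dots,1)$, put

$$(B(\tau),Z(\tau))=h(A\operatorname{diag}(\tau),S).$$

By (8), the same $W$ is normal at every $(A\operatorname{diag}(\tau),S)$, and hence at every $(B(\tau),Z(\tau))$. By (10) and continuity, each row of $Z(\tau)$ satisfies the conditions of Lemma 8. Its first entry is fixed, so it lies in a finite set. Being continuous, $Z(\tau)$ is a constant $Z$, and

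$$A\operatorname{diag}(\tau)S=B(\tau)Z .$$

Differentiating in $\tau_j$ shows that row $j$ of $S$ lies in the row space of $Z$. Thus $S=GZ$ with $G$ invertible, and $B(\tau)=A\operatorname{diag}(\tau)G$.

Apply (8) at $(B(\tau),Z)$. The number

$$\sum_j\tau_jg_{jk}\,w_n^Ha_j\,z_k(n)$$

is real for all $\tau$ in the ball, so each term is real. Dividing by the nonzero real number $w_n^Ha_js_j(n)$ gives

$$g_{jk}z_k(n)/s_j(n)\in\mathbb R\qquad\text{for all }j,k,n.$$

If $g_{jk}$ and $g_{lk}$ were both nonzero with $j\ne l$, then $(s_j(n)/s_l(n))^2$ would be constant in $n$. So each column of the invertible matrix $G$ has exactly one nonzero entry. These entries have modulus 1, because $S=GZ$. Hence $G\in\mathbb G$ and the two pairs are equivalent, a contradiction.

b) Take $a_1,\dots,a_p$ to be the standard basis, and $a_{p+1}=-(a_1+\dots+a_p)$. With $\omega=e^{i\pi/3}$, put

$$s_1=\omega,\qquad s_2=\dots=s_{p+1}=\bar\omega,\qquad s_j'=s_j-1\quad(j\le p+1),$$

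and $s_j=s_j'=1$ for $j>p+1$. Then $s,s'\in\mathbb T^d$ and $As=As'$, whatever the remaining columns are.

A real relation $\sum_{j\le p+1}\theta_j\,ia_js_j=0$ makes all $\theta_js_j$ equal. Since $s_1/s_2$ is not real, all $\theta_j$ vanish. The same holds for $s'$. Choose the remaining columns one at a time, outside finitely many proper real subspaces, so that $A$ has full spark and both $s$ and $s'$ are regular.

By Lemma 5, the same $N-1$ samples can be appended to $s$ and to $s'$ so that the resulting matrices $S,S'$ both give $\operatorname{rank}\Psi=cN$. Then $AS=AS'$, and $\Phi$ is a submersion at $(A,S')$. The two pairs are inequivalent, because $AG=A$ with $G\in\mathbb G$ forces $G=I$.

Since $\mathbb G$ is compact, the pairs have neighborhoods $O,O'$ such that no point of $O$ is equivalent to a point of $O'$. The set $\Phi(O')$ contains a neighborhood of $AS$. So every pair close enough to $(A,S)$ has an inequivalent factorization in $O'$. ∎

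The least $N$ with $\Delta>0$ is the number $N_0$ in (1).

### C. The Case of Large PSK Alphabets

**Corollary 10:** Let $p<d<2p$. There is a constant $C=C(p,d)$ such that the following holds for a.e. $A$ and all $L$. If the entries of $S$ are independent and uniform on the $L$th roots of unity, then $(A,S)$ fails to be identifiable with probability at most $(C/L)^{\lfloor N/N_0\rfloor}$.

*Proof:* For $N=N_0$, Theorem 9 and (S1) place the non-identifiable pairs in the zero set of a polynomial. For a.e. $A$, its restriction to the torus is a nonzero Laurent polynomial in $S$ of bounded degree. Clear denominators. The Schwartz–Zippel bound [16], which is the total degree divided by $L$, gives a failure probability of at most $C/L$.

For general $N$, form $\lfloor N/N_0\rfloor$ independent blocks. If one block is identifiable, every factorization of the whole record has $B\in A\mathbb G$.

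It remains to recover the other samples. By Lemma 3b), $s$ is the only preimage of $As$ in $\mathbb T^d$ for a.e. $(A,s)$. This property is invariant under phase rotations, which act transitively on $\mathbb T^d$. So for each fixed $s$ it holds for a.e. $A$. There are only countably many PSK vectors. ∎

The bound is informative only when $L>C$.

## VII. EXAMPLES

Two sensors identify three sources from 10 samples for every mixing matrix with pairwise nonparallel columns (Theorem 4). Nine samples do not give identifiability with probability 1 (Theorem 9). For a generic array of eight sensors, (1) gives the following values.

| Sources $d$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | $\ge16$ |
|---|---|---|---|---|---|---|---|---|
| Samples needed | 20 | 26 | 34 | 46 | 66 | 106 | 226 | no finite number |

Thus 12 sources need 46 samples on 8 generic sensors, whereas the guarantee of [1] uses 12 sensors and 133 samples.

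A uniform linear array with distinct spatial frequencies has a Vandermonde matrix, which has full spark. Theorems 4b) and 6 apply to it whenever $p<d<2p$, even if the receiver does not know the array geometry.

The inequality $d<2p$ alone is not enough. With three sensors and five sources, of which four have responses in a common two-dimensional subspace, (2) fails and no finite record suffices.

## VIII. CONCLUSION

Finite sample identifiability of continuous-phase CM sources does not require a left-invertible mixing matrix. It holds with probability 1 exactly under the rank condition (2). For generic matrices with $p<d<2p$, the least sufficient number of samples is (1).

For a prescribed full spark matrix we have determined the local threshold, but have not shown that $N_0$ samples give global uniqueness. That question remains open here, as do small constellations, noise, and efficient algorithms.

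## APPENDIX
## PROOF OF LEMMA 5

Almost every sample is regular by Lemma 2. To find the rank, we allow complex samples and choose limits in which the equations decouple.

### A. Complex Samples

For $s\in(\mathbb C\setminus\{0\})^d$, put $\xi_j(s)=(a_js_j,\,-\bar a_j/s_j)\in\mathbb C^{2p}$. Call $s$ regular if these $d$ vectors are independent over $\mathbb C$. On $\mathbb T^d$ this agrees with the earlier definition. Consider the linear map

$$(U,V,\theta)\longmapsto\Big(\sum_ju_js_j(n),\ \sum_j\frac{v_j}{s_j(n)}\Big)+i\sum_j\theta_j(n)\xi_j(s(n)),\qquad n=1,\dots,N,$$

where $U,V\in\mathbb C^{p\times d}$ have columns $u_j,v_j$. On the torus this is the complexification of (6), with $(U,V)$ standing for $(D,\bar D)$, so it has the same rank. Its minors are Laurent polynomials in the samples. A minor that is nonzero for some complex $s(2),\dots,s(N)$ is therefore nonzero almost everywhere on the torus.

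For a regular sample $s$, eliminating $\theta$ leaves $c$ conditions

$$\sum_j\big(wu_js_j+w'v_j/s_j\big)=0, \tag{11}$$

where the row vectors $(w,w')$ range over the $c$-dimensional solution space of

$$wa_js_j=w'\bar a_j/s_j=:\lambda_j,\qquad j=1,\dots,d. \tag{12}$$

The *trivial solutions* $(u_j,v_j)=\varphi_j(a_j,-\bar a_j)$ always satisfy (11).

It now suffices to find $\lceil m/c\rceil$ regular complex samples, including $s(1)$, with two properties.

- **(P1)** Their conditions have only the trivial solutions.
- **(P2)** After one sample other than $s(1)$ is omitted, the remaining conditions are independent.

Indeed, (P1) gives rank $m$ when $cN\ge m$, and (P2) gives rank $cN$ when $cN<m$.

### B. Choice of Index Sets

Note that $1\le c\le p-1$ and $d\ge3$. Write

$$2d(p-1)=cN_1+e,\quad 0\le e<c,\qquad N_2=\lceil(d+e)/c\rceil\ge2 .$$

Then $N_1+N_2=\lceil m/c\rceil$. We construct one group of $N_1$ samples and another of $N_2$.

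Since $A$ has rank $p$, the vectors $\lambda$ given by (12) for $s(1)$ form a $c$-dimensional subspace $\Lambda\subset\mathbb C^d$. Choose a set $K_0$ of $c$ coordinates onto which $\Lambda$ projects isomorphically. Relabel the sources so that $1\in K_0$.

Choose $K_1$ of size $c-e$ with $1\notin K_1$, and $K_2,\dots,K_{N_2-1}$ of size $c$. By the definition of $N_2$, this can be done so that $K_0,\dots,K_{N_2-1}$ cover $\{1,\dots,d\}$ and all but the last are pairwise disjoint.

Finally, choose $E$ of size $e$ disjoint from $K_1\cup\{1\}$, and $J_1\ni1$ of size $d-p$ disjoint from $K_1\cup E$. Put $H=J_1\cup K_1$, so that $|H|=p-e$.

### C. The First Group: Column Directions

Partition the sources into $J,J'$, each of size at most $p$, and choose $j\in J$ and $l\in J'$. Set $s_j=t^2$ and $s_l=t^{-2}$. Set the other entries to $t$ on $J$ and to $t^{-1}$ on $J'$.

As $t\to\infty$, the rescaled equations (12) tend to $wA_J=0$ and $w'\bar A_{J'}=0$. By full spark, these $d$ equations are independent. So the sample is eventually regular, and the solution spaces converge. The left side of (11), divided by $t^2$, tends to $wu_j+w'v_l$. The limiting conditions are therefore

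$$u_j\in\operatorname{span}A_J,\qquad v_l\in\operatorname{span}\bar A_{J'}. \tag{13}$$

List the unknown columns as

$$u_1,\ v_3,\ u_2,\ v_4,\ \dots,\ u_d,\ v_{d+2},$$

with indices modulo $d$. Neighbors in this list have different indices. Attach to each column a *current subspace*, which always contains $a_j$ for $u_j$ and $\bar a_j$ for $v_j$. Initially it is $\operatorname{span}A_H$ for $u_1$, and $\mathbb C^p$ for the others. The *excess* of a column is the dimension of its current subspace minus one. The total excess is $2d(p-1)-e=cN_1$.

Take the first column with positive excess $f$. Say it is $u_j$, with current subspace $R$; the case of a column of $V$ is symmetric. Put $\alpha=\min(c,f)$.

- If $\alpha<c$, let $v_l$ be the next column. It exists because the total excess is a multiple of $c$, and its current subspace is still $\mathbb C^p$.
- If $\alpha=c$, take any $l\ne j$.

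Choose $p$ columns of $A$ that include $a_j$ and omit $a_l$. They form a basis. By basis exchange in $\mathbb C^p/\mathbb Ca_j$, their indices contain a set $J\ni j$ of size $p-\alpha$ with $R+\operatorname{span}A_J=\mathbb C^p$. Its complement $J'$ contains $l$ and has size $p-(c-\alpha)$.

Intersect the current subspaces with those in (13). This lowers the excess of $u_j$ by $\alpha$ and that of $v_l$ by $c-\alpha$.

After $N_1$ steps, every excess is zero. Each step lowered the total by $c$, so the $cN_1$ limiting conditions are independent. On the full space of pairs $(U,V)$ they read

$$v_j\in\mathbb C\bar a_j\ \text{ for all }j,\qquad u_j\in\mathbb Ca_j\ \text{ for }j\neq1,\qquad u_1\in R_1,$$

where $\dim R_1=e+1$ and $R_1\cap\operatorname{span}A_H=\mathbb Ca_1$. Write $R_1=\mathbb Ca_1\oplus\mathcal Y$. Modulo trivial solutions, what remains is

$$V=0,\qquad u_1=\tau_1a_1+y,\qquad u_j=\tau_ja_j\ \ (j\ne1), \tag{14}$$

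with $\tau\in\mathbb C^d$ and $y\in\mathcal Y$. Here $\dim\mathcal Y=e$ and $\mathcal Y\cap\operatorname{span}A_H=\{0\}$.

### D. The Second Group: Column Lengths

Take a new parameter $t$ and substitute $y=\eta/t$. On (14), condition (11) becomes

$$\sum_j\lambda_j\tau_j+(s_1/t)\,w\eta=0. \tag{15}$$

For the prescribed sample $s(1)$, this tends to $\sum_j\lambda_j\tau_j=0$ for $\lambda\in\Lambda$.

For each other sample in the group, partition the sources into $J,K,J'$ with $|J|=|J'|=d-p$ and $|K|=c$. Set $s_j=t$ on $J$ and $s_j=t^{-1}$ on $J'$, and keep the entries on $K$ fixed. The rescaled equations (12) tend to

$$wA_J=0,\qquad w'\bar A_{J'}=0,\qquad wa_ks_k=w'\bar a_k/s_k\quad(k\in K).$$

Both $J\cup K$ and $J'\cup K$ index bases. So the solutions are parametrized freely by $(\lambda_k)_{k\in K}$, the sample is eventually regular, and the solution spaces converge.

For bounded $(w,w')$ and $j\notin K$, one of the two expressions in (12) shows that $\lambda_j=O(1/t)$. Let $\beta_k(\eta)$ be the coefficient of $a_k$ when $\eta$ is expanded in the basis $A_{J\cup K}$. The limit of (15) consists of one equation for each $k\in K$:

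$$\tau_k+s_k^{-1}\beta_k(\eta)=0\quad\text{if }1\in J,\qquad\qquad\tau_k=0\quad\text{if }1\notin J.$$

Use one such sample with $J=J_1$ and $K=K_1\cup E$, taking $s_k=\sigma$ on $K_1$ and $s_k=1$ on $E$. For $2\le n\le N_2-1$, use one with $K=K_n$ and $1\notin J$. Let $t\to\infty$ and then $\sigma\to\infty$. The $N_2$ samples give

$$\begin{aligned}
&\textstyle\sum_j\lambda_j\tau_j=0\quad(\lambda\in\Lambda);\\
&\tau_k=0\quad(k\in K_1),\qquad\tau_k+\beta_k(\eta)=0\quad(k\in E);\\
&\tau_k=0\quad(k\in K_n),\qquad 2\le n\le N_2-1 .
\end{aligned} \tag{16}$$

The common kernel of the $\beta_k$, $k\in E$, is $\operatorname{span}A_H$. Hence these $e$ functionals form a coordinate system on $\mathcal Y$.

In (16), the covering property gives $\tau_k=0$ outside $K_0$. The first line then gives $\tau=0$, and the equations indexed by $E$ give $\eta=0$. This is (P1) for the limiting conditions.

If the last sample is omitted, the remaining sets $K_n$ are disjoint, and the equations indexed by $E$, if present, have independent $\eta$-parts. Since $\Lambda$ projects isomorphically onto $K_0$, the remaining equations are independent. This is (P2) for the limiting conditions.

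Rank cannot decrease under a sufficiently small perturbation. Fix $\sigma$ large, then the parameter $t$ of the second group, and finally the parameters of the first group. The resulting regular samples satisfy (P1) and (P2). ∎
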